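# Nearest Neighbors on a Hyperbolic Cross: A missingness pattern for minimax optimal matrix completion in polynomial time

Claude

*Autonomous unpublished manuscript*

## Abstract

When the entries of a non-linear latent factor model are sampled sparsely and uniformly, known polynomial-time estimators miss the minimax rate by polynomial factors. We show that a different missingness pattern removes this loss. Consider an $n\times n$ matrix generated by a $\lambda$-Hölder function of unobserved $d$-dimensional row and column factors, for any $\lambda>0$. Observe the $N$ entries $(i,j)$ with the smallest products $ij$. We give a polynomial-time, weighted, two-sided nearest neighbor algorithm with mean squared error

$$N^{-\frac{\lambda}{\lambda+d}}+\frac nN+\min\Big\{n^{-1/2},\,N^{-\frac{\lambda}{2\lambda+d}}\Big\},$$

up to a factor $\log^2n$ (a factor $n^{o(1)}$ when $d=2\lambda$). We prove three lower bounds. (1) No estimator avoids the first two terms, even with adaptive sampling and unlimited computation. The algorithm is therefore minimax optimal, for every smoothness and dimension, at all sampling rates up to $n^{-1/2}$. (2) No low-degree polynomial estimator avoids the third term under any fixed pattern. (3) Patterns that observe rows and columns about equally often, including uniform sampling, face a larger low-degree barrier.

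## 1 Introduction

Recommender systems and counterfactual analyses of panel data both require estimating a matrix $\Theta=((\theta_{i,j}))\in\mathbb R^{n\times m}$ from a few noisy entries. If $\Omega$ is the set of observed positions, the data are

$$X_{i,j}=\begin{cases}\theta_{i,j}+\epsilon_{i,j}&\text{if }(i,j)\in\Omega,\\ *&\text{otherwise.}\end{cases}\tag{1}$$

In a non-linear factor model, $\theta_{i,j}=f(u_i,v_j)$ for an unknown $\lambda$-Hölder function $f$ and unobserved factors $u_i,v_j\in[0,1]^d$. For now, take $m=n$ and $|\Omega|=N=pn^2$. An oracle that sees the factors has mean squared error (MSE) of order $N^{-\lambda/(\lambda+d)}$. How much missingness, and of what kind, can an efficient algorithm tolerate while keeping up with this oracle?

Nearest neighbor (NN) methods for this model were analyzed by Li et al. (2020) and Dwivedi et al. (2022), and by Yu (2022) when one set of factors is known. Our starting point is the two-sided NN method of Sadhukhan, Paul and Dwivedi (2024). For $\lambda\le1$ and entries missing completely at random (MCAR), their Theorem 1 bounds the MSE, up to logarithms, by

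$$N^{-\frac{\lambda}{\lambda+d}}+\frac1{p\sqrt n}.$$

They also study robustness to deterministic missingness, and they ask whether NN can use smoothness beyond Lipschitz. The second term is the cost of estimating distances between rows. For constant $p$, it is dominated by the first term only if $\lambda\le d/3$. For $p\le n^{-1/2}$, it makes the bound vacuous.

Singular value thresholding still works in this sparse range, but at the slower rate $(np)^{-2\lambda/(2\lambda+d)}$ (Chatterjee, 2015; Xu, 2018). For $\lambda\le1$, exhaustive search over biclusterings attains $N^{-\lambda/(\lambda+d)}+n/N$ up to logarithms (Gao et al., 2016; Klopp et al., 2017). Low-degree lower bounds suggest that gaps of this kind are inherent (Luo and Gao, 2024; Even et al., 2025).

**Our contributions.** We show that deterministic missingness can close this gap. The pattern we use is the *hyperbolic cross*

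$$\Omega_B=\{(i,j)\in[n]\times[m]:\ ij\le B\},\qquad|\Omega_B|\le B(1+\log m).$$

It depends on no model parameter. In panel terminology, it is a staggered design in which unit $i$ is observed until time $B/i$.

On this pattern, a polynomial-time NN algorithm attains the minimax rate throughout the range $p\le n^{-1/2}$. It does so for every $\lambda>0$, with no rank, separation or identifiability condition. For larger $p$, its error matches a low-degree lower bound that holds for all fixed patterns. To our knowledge, the best achievable rate over patterns had not been determined for this model.

Several ideas come from other settings. Using a well-measured seed to start a wave of recovery is the principle of spatial coupling in coding and compressed sensing (Kudekar et al., 2011; Krzakala et al., 2012). Clustering a small reference set and then classifying the rest appears in Yun and Proutière (2014) and Mazumdar and Saha (2017). Thuot et al. (2025) remove a computational gap in clustering by repeated adaptive queries, whereas our pattern is fixed and each entry is seen once. Cai et al. (2016) complete approximately low-rank matrices from full rows and columns. Our weights are related to synthetic controls (Abadie et al., 2010) and weighted NN (Sadhukhan et al., 2025).

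**Organization.** Section 2 gives the assumptions and Section 3 the algorithm. Section 4 states the upper and lower bounds, and Section 5 discusses their limits. The proofs are in the appendices.

**Notations.** We write $[n]=\{1,\dots,n\}$, assume $3\le m\le n$, and put $\ell=\log n$. The submatrix of $X$ on rows $I$ and columns $J$ is $X_{I,J}$. Vectors indexed by a set of rows are extended by zeros. The positive constants $c,C$ depend only on the parameters $\lambda,d,L,\sigma,C_0$ below and may change between appearances.

## 2 Problem set-up

**Assumption 1 (Non-linear factor model).** We have $\theta_{i,j}=f(u_i,v_j)$ with $f:[0,1]^{2d}\to\mathbb R$. The function $f$ and its partial derivatives up to order $\lceil\lambda\rceil-1$ are bounded by $L$. Those of order $\lceil\lambda\rceil-1$ are Hölder with exponent $\lambda-\lceil\lambda\rceil+1$ and constant $L$.

**Assumption 2 (Sub-Gaussian noise).** Given the factors, the $\epsilon_{i,j}$ are independent and centered, with sub-Gaussian parameter at most $\sigma$. The conditional law of $\epsilon_{i,j}$ depends only on $(i,j,u_i,v_j)$.

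The variances may be unequal and unknown, so binary outcomes are covered.

**Assumption 3 (Latent factors).** The factors $u_1,\dots,u_n,v_1,\dots,v_m$ are independent. Each has a density on $[0,1]^d$ with values in $[1/C_0,C_0]$.

The densities need not be equal. Frequently observed rows may therefore differ systematically from rarely observed ones, which is a form of missingness not at random.

We measure error by $\mathrm{MSE}=\|\widehat\Theta-\Theta\|_F^2/(nm)$. Expectations are over the factors and the noise.

## 3 Algorithm

Fix a target accuracy $\eta\in(0,1]$ and put

$$s=\eta^{-2},\qquad k=\lceil\eta^{-1/\lambda}\rceil^d.$$

Roughly, there are $k$ types of rows at this accuracy, and $s$ observations are needed to estimate one number. The statistical cost is thus about $s(k^2+n)$ entries.

The hyperbola comes from the following count. Comparing two single rows takes $s^2$ common columns. Choosing which of several *averages of $g$ similar rows* is closest to a new row takes only $s^2/g$ columns, for $g\le s$. The reason is that the new row's squared noise is the same in every comparison. Hence, once $r=kg$ rows have been located, further rows need only $ks^2/r$ columns. These rectangles all have area $ks^2$. If $n\ge s^2$, then

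$$ks^2\le\max\{k^2s,\,s^3\}\le s(k^2+n),$$

so they fit within the statistical cost.

The algorithm assigns to each row a Euclidean vector $y_i$ that stands in for $f(u_i,\cdot)$. It uses two constants $K,C_1$, fixed in Lemma 1, and two ingredients.

*Sparse combinations of neighbors.* Let

$$\mathcal S_r=\{h\in(\eta\mathbb Z)^r:\ \|h\|_0\le K,\ \|h\|_1\le K,\ \|h\|_2^2\le1/2\}.$$

Allowing signed coefficients is what lets the method use higher-order smoothness.

*Pooling.* Given $y_1,\dots,y_r$ and $I\subseteq[r]$, let $\mathrm{Pool}(r,I)$ be a matrix $W\in\mathbb R^{[r]\times I}$ that minimizes $\max_{i\le r}\|y_i-\sum_aW_{i,a}y_a\|_2$ subject to

$$|W_{i,a}|\le\frac{Kk}{|I|},\qquad\sum_a|W_{i,a}|\le K,\qquad\sum_i|W_{i,a}|\le\frac{Kr}{|I|}.\tag{2}$$

This is a convex program. Additive accuracy $\eta^2$ suffices for every convex program we use.

An integer $T\ge0$ sets the schedule. If $T\ge1$, put $m_0=\lceil\ell s^2\rceil$ and

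$$n_t=\min\{n,\lceil3C_1k\ell s^{t/T}\rceil\}\ \ (0\le t\le T),\qquad m_t=\lceil\ell s^{2-(t-1)/T}\rceil\ \ (1\le t\le T).$$

If $T=0$, put $n_0=m_0=\lceil3C_1k\ell s\rceil$. In both cases, put $n_{T+1}=n$ and $m_{T+1}=\lceil\ell s\rceil$. Starting from the left, cut the odd-numbered columns into consecutive blocks $J_{T+1},J_T,\dots,J_0$ with $|J_t|=m_t$.

The algorithm HC-NN$(\eta,T)$ has three steps.

**Step 1 (Seed).** If $T\ge1$, let $\widehat G$ be the matrix $m_0^{-1}X_{[n_0],J_0}X_{[n_0],J_0}^\top$ with its diagonal set to zero. Starting from $\xi=0$, apply the map

$$\Psi(\xi)_a=\max_{h\in\mathcal S_{n_0},\,h_a=0}\big\{2(\widehat Gh)_a-h^\top(\widehat G+\operatorname{diag}\xi)h\big\}$$

$\lceil\log_2s\rceil$ times. This imputes the diagonal, in the spirit of Zhang et al. (2022). Find a positive semidefinite matrix closest to $\widehat G+\operatorname{diag}\xi$ in the entrywise maximum norm, and factor it as $(y_a^\top y_b)_{a,b\le n_0}$.

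If $T=0$, let $I'=\{n_0+1,\dots,2n_0\}$, and let $P$ project onto the top $2Kk$ right singular vectors of $X_{I',J_0}$. Put $y_i=m_0^{-1/2}X_{i,J_0}P$ for $i\le n_0$.

**Step 2 (Growth).** For $t=1,\dots,T+1$, write $r=n_{t-1}$. Let $W^{(1)}$ and $W^{(2)}$ be $\mathrm{Pool}(r,\cdot)$ applied to the odd and the even elements of $[r]$. For each new row $r<i\le n_t$, compute

$$\widehat h_i\in\arg\min_{h\in\mathcal S_r}\ \frac1{m_t}\sum_{j\in J_t}\big(X_{i,j}-h^\top W^{(1)}X_{[r],j}\big)\big(X_{i,j}-h^\top W^{(2)}X_{[r],j}\big),\tag{3}$$

and set $y_i=\sum_a\widehat h_{i,a}y_a$.

**Step 3 (Two-sided averaging).** Put $\bar m=\min\{m,\lfloor\sqrt B\rfloor\}$ and $\bar n=\min\{n,\lfloor B/\bar m\rfloor\}$. Let $I$ and $J$ be the even elements of $[\bar n]$ and $[\bar m]$. Set $W^{\rm row}=\mathrm{Pool}(n,I)$. Repeat Steps 1 and 2 on $X^\top$ to obtain $W^{\rm col}=\mathrm{Pool}(m,J)$. Return

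$$\widehat\Theta=W^{\rm row}X_{I,J}(W^{\rm col})^\top,$$

with entries clipped to $[-L,L]$.

## 4 Theoretical guarantees

### 4.1 Non-asymptotic guarantee on the hyperbolic cross

**Theorem 1.** *Let Assumptions 1–3 hold. There is a constant $C_*$ with the following property. Suppose that*

$$m\ge C_*k\ell,\qquad C_*\{ns\ell+k^2(s+\ell^2)\}\le B\le nm,\tag{4}$$

*and that one of the following holds:*

$$T\ge1,\qquad m\ge C_*Ts^2\ell,\qquad B\ge C_*Tks^{2+1/T}\ell^2;\tag{5}$$

$$T=0,\qquad\min\{m,\sqrt B\}\ge C_*ks\ell.\tag{6}$$

*Then HC-NN$(\eta,T)$ reads only entries in $\Omega_B$, uses at most $n^C$ arithmetic operations, and satisfies $\mathbb E\,\mathrm{MSE}\le C^{T+1}\eta^2$.*

The proof is in Appendix A. To state the resulting rate for square matrices, define

$$R(N)=N^{-\frac\lambda{\lambda+d}}+\frac nN+\min\Big\{n^{-1/2},\,N^{-\frac\lambda{2\lambda+d}}\Big\}.$$

**Corollary 1.** *Let Assumptions 1–3 hold with $m=n$, and let $n\le N\le n^2$. Take $B=N/(1+\log n)$, so that $|\Omega_B|\le N$. There is a polynomial-time estimator based on $\Omega_B$ with*

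$$\mathbb E\,\mathrm{MSE}\le\begin{cases}C(\log n)^2\,R(N)&\text{if }d\ne2\lambda,\\ e^{C\sqrt{\log n}}\,R(N)&\text{if }d=2\lambda.\end{cases}$$

The estimator is HC-NN with the tuning given in Appendix B, or zero when the bound is trivial.

Compared with the MCAR bound for two-sided NN, the term $1/(p\sqrt n)$ is replaced by at most $1/(pn)+1/\sqrt n$. For example, take a Lipschitz function with $d=2$ and $p=n^{-1/2}$. Under MCAR, the two-sided NN bound is trivial and singular value thresholding gives $n^{-1/4}$. With the same number of entries, Corollary 1 gives $n^{-1/2+o(1)}$, which is the oracle rate.

**Remark 1 (Undesigned patterns).** The guarantee applies to any pattern that contains $\Omega_B$. One example is Zipf-law sampling with probabilities $\min\{1,B/(ij)\}$, where $i$ and $j$ rank users by activity and items by popularity. It also suffices to observe each entry of $\Omega_B$ independently with a known constant probability, since inverse probability weighting preserves Assumption 2.

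### 4.2 Minimax optimality among all sampling rules

Both lower bounds hold already for uniform factors and $\mathcal N(0,\sigma^2)$ noise with $\sigma>0$. We assume this setting for the rest of the section.

**Theorem 2.** *Let $n\le N\le nm$ and $N^{d/(2\lambda+2d)}\le m$; the latter is automatic if $m=n$. Consider any sequential, possibly randomized, rule that reads at most $N$ entries, followed by any estimator. Then*

$$\sup_f\ \mathbb E\,\mathrm{MSE}\ \ge\ c\Big(N^{-\frac\lambda{\lambda+d}}+\frac nN\Big),$$

*where the supremum is over $f$ satisfying Assumption 1.*

The proof is a standard application of Assouad's method and is given in Appendix C. Comparing the three terms of $R(N)$ gives our main conclusion.

**Corollary 2.** *Let $m=n$, $n\le N\le n^2$ and*

$$N\le n^\gamma,\qquad\gamma=\max\Big\{\frac32,\ \frac{\lambda+d}{2\lambda},\ \frac{2\lambda+d}{\lambda+d}\Big\}.$$

*Up to the factor in Corollary 1, the hyperbolic cross with HC-NN is minimax optimal among all sampling rules and all estimators.*

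Indeed, the three exponents correspond to the inequalities $n^{-1/2}\le n/N$, $n^{-1/2}\le N^{-\lambda/(\lambda+d)}$ and $N^{-\lambda/(2\lambda+d)}\le n/N$. The range always includes $p\le n^{-1/2}$, and it extends to $p=1$ when $\lambda\le d/3$. No computational conjecture is involved.

### 4.3 Low-degree optimality among all fixed patterns

For $N>n^\gamma$, the third term of $R(N)$ dominates. It is the cost of the seed. Say that an estimator has *degree $D$* if each $\widehat\theta_{i,j}$ is a polynomial of degree at most $D$ in the observed entries. Its coefficients may depend on $\Omega$ and on $f$.

**Theorem 3.** *Let $D\ge1$.*

*(a) For each $1\le N\le nm$, there is an $f$ satisfying Assumption 1 such that, for every pattern with $|\Omega|\le N$ and every estimator of degree $D$,*

$$\mathbb E\,\mathrm{MSE}\ge cD^{-4}\min\Big\{n^{-1/2},\,N^{-\frac\lambda{2\lambda+d}}\Big\}.$$

*(b) For each $\Delta\ge1$, there is an $f$ satisfying Assumption 1 such that, for every pattern with at most $\Delta$ entries in each row and column and every estimator of degree $D$,*

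$$\mathbb E\,\mathrm{MSE}\ge cD^{-4}\min\Big\{\Delta^{-1/2},\,\Delta^{-\frac{2\lambda}{2\lambda+d}}\Big\}.$$

The proof is in Appendix D. For $m=n$ and polylogarithmic $D$, Theorems 2 and 3(a) together match $R(N)$ up to logarithms, for every $\lambda$, $d$ and $N$.

Part (b) shows why the pattern should be unbalanced. Let $N=n^b$ with $1<b<2$. An MCAR pattern then has $\Delta=O(N/n)$ with high probability. For every $\lambda\ge d/3$, the bound in (b) exceeds $R(N)$ by a power of $n$.

**Remark 2.** Theorem 3 is an unconditional statement about polynomials. Such bounds are standard evidence of hardness for polynomial-time algorithms (Schramm and Wein, 2022), but they do not prove it. We also do not claim that HC-NN has low degree.

## 5 Discussion

In sparse non-linear matrix completion, the gap between efficient and optimal estimation depends on where the observations fall. One fixed ordering of the entries, by increasing $ij$, removes the gap for all budgets up to $n^\gamma$. Beyond that budget, it reaches the low-degree limit over all fixed patterns. When $\lambda\le d/2$, the third term of $R(N)$ equals $n^{-1/2}$, and Theorem 3 gives the same barrier for the fully observed matrix.

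Three questions remain. We do not know whether adaptive sampling can reduce the seed cost when $\lambda>d/2$. Theorem 1 covers rectangular matrices, and it covers unequal latent dimensions by taking the larger one, but it need not be sharp in those cases. Finally, although the pattern is parameter-free, the algorithm uses the model parameters and its running-time exponent depends on them. A practical, self-tuning version would be useful.

## Appendix A. Proof of Theorem 1

We show that the vectors $y_i$ reproduce the geometry of the rows, with an error that grows by a constant factor in each round. We then bound the bias and variance of Step 3.

Write $f_i=f(u_i,\cdot)$. For a coefficient vector $x$, write $f_x=\sum_ix_if_i$ and $y_x=\sum_ix_iy_i$. Let $\|g\|$ be the norm in $L_2([0,1]^d)$, and let $\|g\|_J^2=|J|^{-1}\sum_{j\in J}g(v_j)^2$. The $i$th row of $W$ is $W_i$. Each statement about rows has a transposed version for columns.

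"With high probability" means with probability at least $1-Cn^{-3}$. We use $O(T+1)$ such events. The hypotheses give $s\le m$ and $T\le m$, and clipping gives $\mathrm{MSE}\le4L^2$. Failures therefore contribute at most $C\eta^2$ to the expected MSE. Also $|\mathcal S_r|\le(Cn/\eta)^K\le n^C$, which gives the running time.

### A.1 The entries that are read

The sequence $m_t$ is non-increasing, so $\max J_t\le2(T+2)m_t$. By (5) or (6), all blocks fit among the $m$ columns, and by (4) or (6) the seed rows exist.

Round $t$ reads $[n_t]\times J_t$. For $T\ge1$ and $0\le t\le T$,

$$n_t\max J_t\le CTks^{2+1/T}\ell^2\le B.$$

For the last round, $n\max J_{T+1}\le Cns\ell\le B$. For $T=0$, the seed satisfies $2n_0\max J_0\le C(ks\ell)^2\le B$. The transposed procedure obeys the same bounds because $m\le n$.

In Step 3, the definitions and $B\le nm$ give $\bar n\ge\bar m$ and $B/4\le\bar n\bar m\le B$. Hence $I\times J\subseteq\Omega_B$, and by (4),

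$$|I|,|J|\ge C_1k\ell,\qquad|I||J|\ge cB.\tag{7}$$

### A.2 Ideal weights

Partition $[0,1]^d$ into $k$ equal cubes, each of side at most $\eta^{1/\lambda}$. Take an orthonormal basis of the polynomials of degree less than $\lambda$ on the unit cube, with first element $1$. Let $q$ be its size. Let $\varphi(u)\in\mathbb R^q$ be its value at the rescaled position of $u$ within its cube, so that $\|\varphi(u)\|_2^2\le C_\varphi$.

Call a set $A$ of rows *regular* if, for every cube $Q$,

$$\frac{|A|}{2C_0k}\,\mathrm{Id}\ \preceq\ \Gamma_Q:=\sum_{a\in A:\,u_a\in Q}\varphi(u_a)\varphi(u_a)^\top\ \preceq\ \frac{2C_0|A|}k\,\mathrm{Id}.$$

Each cube then contains at most $2C_0|A|/k$ rows of $A$. Put $\kappa=\sqrt{2C_0}$.

**Lemma 1.** *There are constants $K\ge q$ and $C_1$ such that any fixed set $A$ with $|A|\ge C_1k\ell$ is regular with high probability. If such a set is regular, then:*

*(a) For each $u$, there is $w(u)\in\mathbb R^A$ with $\|f(u,\cdot)-f_{w(u)}\|_\infty\le C\eta$, $\|w(u)\|_1\le K$ and $\|w(u)\|_\infty\le Kk/|A|$. If $[r]$ is also regular, the matrix with rows $w(u_1),\dots,w(u_r)$ satisfies (2) with $I=A$.*

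*(b) If $A=[r]$, then for each $u$ and each $a\le r$, there is $h\in\mathcal S_r$ with $h_a=0$ and $\|f(u,\cdot)-f_h\|_\infty\le C\eta$.*

*Moreover:*

*(c) For a regular set $J$ of columns and every $x$,*

$$\|f_x\|_J\le\kappa\|f_x\|+C\eta\|x\|_1,\qquad\|f_x\|\le\kappa\|f_x\|_J+C\eta\|x\|_1.$$

*Proof.* The eigenvalues of $\mathbb E\Gamma_Q$ lie between $|A|/(C_0k)$ and $C_0|A|/k$. For large $C_1$, the matrix Chernoff inequality (Tropp, 2012) and a union bound over cubes give regularity.

(a) For $u\in Q$, use the local polynomial weights

$$w_a(u)=\varphi(u)^\top\Gamma_Q^{-1}\varphi(u_a)\,\mathbf 1\{u_a\in Q\}.$$

They satisfy $\sum_aw_a(u)\varphi(u_a)=\varphi(u)$. Even if the lower bound on $\Gamma_Q$ is halved, they obey

$$\|w(u)\|_\infty\le4C_0C_\varphi k/|A|,\qquad\|w(u)\|_1\le K_0:=8C_0^2C_\varphi.$$

For each $v$, Taylor's theorem puts $f(\cdot,v)$ within $C\eta$ of a polynomial of degree less than $\lambda$ on $Q$. The weights reproduce this polynomial, so their error is at most $C\eta(1+K_0)$. Each column of the weight matrix has at most $2C_0r/k$ non-zero entries, so its $\ell_1$ norm is at most $K_0r/|A|$.

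(b) Minimize $\|w\|_1$ over vectors supported on the rows in $Q$, subject to the $q$ equations $\sum_bw_b\varphi(u_b)=\varphi(u)$. A basic optimal solution has at most $q$ non-zero entries, and its $\ell_1$ norm is at most $K_0$.

Put $M=\lceil2K_0^2\rceil$. For large $C_1$, deleting any $qM+1$ rows at most halves the lower bound on $\Gamma_Q$. We can therefore extract $M$ such solutions successively, with disjoint supports that avoid $a$. Their average has $\ell_1$ norm at most $K_0$, squared $\ell_2$ norm at most $K_0^2/M\le1/2$, and approximation error at most $C\eta$. Round its entries toward zero to multiples of $\eta$. This adds at most $qML\eta$ to the error. Taking $K=qM$ proves (a) and (b).

(c) The function $f_x$ is uniformly within $C\eta\|x\|_1$ of a piecewise polynomial $g$. If $g$ has coefficient vector $\beta_Q$ on $Q$, then

$$\|g\|^2=k^{-1}\sum_Q\|\beta_Q\|_2^2,\qquad\|g\|_J^2=|J|^{-1}\sum_Q\beta_Q^\top\Gamma_Q\beta_Q.$$

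By regularity, these agree within a factor $2C_0$. ∎

We apply the lemma to the sets $[n_t]$, their odd and even halves, and $I$. When $T=0$, we also apply it to $I'$ and $J_0$. These sets and their transposed counterparts all have at least $C_1k\ell$ elements, so each is regular with high probability.

### A.3 Seeding and growth

For $\delta\ge\eta$, call $(y_i)_{i\le r}$ a *$\delta$-chart* if, for all $x\in\mathbb R^r$,

$$\|y_x\|_2\le\kappa\|f_x\|+\delta\|x\|_1,\qquad\|f_x\|\le\kappa\|y_x\|_2+\delta\|x\|_1.\tag{8}$$

**Lemma 2 (Pooling).** *Let $(y_i)_{i\le r}$ be a $\delta$-chart. Suppose $A\subseteq[r]$ and $[r]$ are regular, with $|A|\ge C_1k\ell$. Then $W=\mathrm{Pool}(r,A)$ satisfies $\max_{i\le r}\|f_i-f_{W_i}\|\le C\delta$.*

*Proof.* The matrix in Lemma 1(a) is feasible. By the first inequality in (8), its objective value is at most $C\delta$. Hence $\|y_i-y_{W_i}\|_2\le C\delta$ for all $i$. Now apply the second inequality to $x=e_i-W_i$, whose $\ell_1$ norm is at most $1+K$. ∎

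**Lemma 3 (Seed).** *With high probability, Step 1 returns a $C\eta$-chart.*

*Proof.* *Case $T\ge1$.* Let $\bar\pi$ be the average density of the $v_j$ with $j\in J_0$, and let $G_{a,b}=\int f_af_b\bar\pi$. Condition on the row factors. For $a\ne b$, the products $X_{a,j}X_{b,j}$ are independent over $j$ and sub-exponential. Since $m_0\ge\ell s^2$, Bernstein's inequality gives, with high probability,

$$\max_{a\ne b}|\widehat G_{a,b}-G_{a,b}|\le C\eta^2.$$

Let $\xi^*$ be the diagonal of $G$. The expression maximized in $\Psi(\xi^*)_a$ equals

$$G_{a,a}-\int(f_a-f_h)^2\bar\pi+O(\eta^2),$$

uniformly in $h$. Lemma 1(b) therefore gives $\|\Psi(\xi^*)-\xi^*\|_\infty\le C\eta^2$.

Because $\|h\|_2^2\le1/2$, the map $\Psi$ contracts the maximum norm by a factor $1/2$. The final iterate thus satisfies $\|\xi-\xi^*\|_\infty\le L^2/s+C\eta^2\le C\eta^2$. Since $G$ is positive semidefinite, the selected matrix is entrywise within $C\eta^2$ of $G$. Consequently

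$$\Big|\|y_x\|_2^2-\int f_x^2\bar\pi\Big|\le C\eta^2\|x\|_1^2.$$

Together with $1/C_0\le\bar\pi\le C_0$, this gives (8).

*Case $T=0$.* Write $r=n_0=m_0$ and $\Theta'=\Theta_{I',J_0}$, and let $E'$ be the noise on this block. Piecewise Taylor approximation puts $\Theta'$ entrywise within $C\eta$ of a matrix of rank at most $qk$. The remainder has Frobenius norm at most $Cr\eta$. Hence the $(2Kk+1)$-th singular value of $\Theta'$ is at most $Cr\eta/\sqrt k$.

With high probability, $\|E'\|_{\rm op}\le C\sqrt r$ (Vershynin, 2018, Theorem 4.4.5). Weyl's inequality and $r\ge ks$ then give

$$\|\Theta'(\mathrm{Id}-P)\|_{\rm op}\le Cr\eta/\sqrt k+2\|E'\|_{\rm op}\le Cr\eta/\sqrt k.$$

For $i\le r$, Lemma 1(a) puts $\Theta_{i,J_0}$ entrywise within $C\eta$ of $w^\top\Theta'$, for some $w$ with $\|w\|_2^2\le K^2k/r$. Therefore $\|\Theta_{i,J_0}(\mathrm{Id}-P)\|_2\le C\eta\sqrt r$.

Given the factors, $P$ is independent of the noise in rows $i\le r$. So, with high probability, $\|\epsilon_{i,J_0}P\|_2^2\le C(k+\ell)\le Cr\eta^2$ for all these rows. It follows that $\|y_i-r^{-1/2}\Theta_{i,J_0}\|_2\le C\eta$, and Lemma 1(c) gives (8). ∎

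**Lemma 4 (Growth).** *With high probability, if round $t$ starts from a $\delta$-chart, it ends with a $C\delta$-chart.*

*Proof.* Write $r=n_{t-1}$. There is nothing to prove if $r=n$. Otherwise, the schedule gives

$$m_t\ge\ell s,\qquad m_t\ge\ell s^2k/r.\tag{9}$$

Condition on the row factors and on the factors and noise of the columns in $J_0,\dots,J_{t-1}$. This fixes $W^{(1)}$ and $W^{(2)}$, while the columns in $J_t$ remain independent.

Fix a new row $i$ and $h\in\mathcal S_r$. For $b=1,2$, put

$$w^{(b)}=(W^{(b)})^\top h,\qquad g_b=f_i-f_{w^{(b)}},\qquad D_{b,j}=g_b(v_j)-\sum_aw^{(b)}_a\epsilon_{a,j}.$$

By (2), $\|g_b\|_\infty\le C$ and $\|w^{(b)}\|_2^2\le Ck/r$. The $j$th summand in (3) is $\epsilon_{i,j}^2+Z_j$, where

$$Z_j=D_{1,j}D_{2,j}+\epsilon_{i,j}(D_{1,j}+D_{2,j}).$$

The term $\epsilon_{i,j}^2$ does not depend on $h$. Thus $\widehat h_i$ minimizes the average $\bar Z(h)$ of the $Z_j$.

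The row $i$ and the supports of $w^{(1)}$ and $w^{(2)}$ are disjoint. Hence $\mathbb E\bar Z(h)=\int g_1g_2\bar\pi$, where $\bar\pi$ is now the average density over $J_t$.

Let $V=\|g_1\|^2+\|g_2\|^2+k/r$. Since $k/r\le1$, sub-Gaussian moment bounds give $\mathbb E|D_{b,j}|^z\le C^zz^{z/2}V$ for all integers $z\ge2$. Conditioning on $v_j$ to separate $\epsilon_{i,j}$ from $D_{b,j}$, we obtain $\mathbb E|Z_j|^z\le z!\,C^zV$.

Apply Bernstein's inequality in moment form (Boucheron et al., 2013, Theorem 2.10), with a union bound over the at most $n^C$ pairs $(i,h)$. By (9), with high probability,

$$\Big|\bar Z(h)-\int g_1g_2\bar\pi\Big|\le C\Big(\sqrt{\frac{V\ell}{m_t}}+\frac\ell{m_t}\Big)\le C\eta\big(\|g_1\|+\|g_2\|+\eta\big).$$

If the round starts from a $\delta$-chart, Lemma 2 gives $\|g_b-(f_i-f_h)\|\le C\delta$. Therefore, for all $i$ and $h$,

$$\Big|\bar Z(h)-\int(f_i-f_h)^2\bar\pi\Big|\le C\delta\big(\|f_i-f_h\|+\delta\big).$$

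By Lemma 1(b), some $h$ has $\bar Z(h)\le C\delta^2$. So $e=\|f_i-f_{\widehat h_i}\|$ satisfies $e^2/C_0\le C\delta e+C\delta^2$, which gives $e\le C\delta$.

Finally, for $x\in\mathbb R^{n_t}$, define $\tilde x=(x_1,\dots,x_r)+\sum_{i>r}x_i\widehat h_i$. Then

$$y_x=y_{\tilde x},\qquad\|\tilde x\|_1\le K\|x\|_1,\qquad\|f_x-f_{\tilde x}\|\le C\delta\|x\|_1.$$

Applying (8) to $\tilde x$ proves (8) for $x$, with $C\delta$ in place of $\delta$ and the same $\kappa$. ∎

### A.4 Bias and variance

By Lemmas 3 and 4, the rows and the columns have $\delta$-charts with $\delta\le C^{T+2}\eta$. Write $W=W^{\rm row}$ and $W'=W^{\rm col}$, and let $E$ be the noise on $I\times J$. Before clipping,

$$\widehat\Theta-\Theta=\big(W\Theta_{I,[m]}-\Theta\big)+W\big(\Theta_{I,J}W'^\top-\Theta_{I,[m]}\big)+WEW'^\top.$$

By Lemma 2 and Lemma 1(c), the first term has squared Frobenius norm

$$m\sum_{i\le n}\|f_i-f_{W_i}\|_{[m]}^2\le Cnm\delta^2.$$

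The transposed argument gives $\|\Theta_{I,J}W'^\top-\Theta_{I,[m]}\|_F^2\le C|I|m\delta^2$. The row and column sum bounds in (2) give $\|W\|_{\rm op}^2\le K^2n/|I|$. So the second term also contributes at most $Cnm\delta^2$.

The matrix $W$ is computed from odd columns and $W'$ from odd rows, whereas $E$ lies in even rows and even columns. Given the factors, $E$ is therefore independent of $(W,W')$. By (2), (7) and (4),

$$\mathbb E\|WEW'^\top\|_F^2\le C\,\mathbb E\big[\|W\|_F^2\|W'\|_F^2\big]\le C\,\frac{nk}{|I|}\cdot\frac{mk}{|J|}\le Cnm\eta^2.$$

Clipping cannot increase the error. Dividing by $nm$ proves the theorem. ∎

## Appendix B. Proof of Corollary 1

Put $\beta=d/(2\lambda)$, so that $k\le2^ds^\beta$, and put $S=1/R(N)$. The definition of $R(N)$ gives

$$N\ge nS,\qquad N\ge S^{1+2\beta},\qquad\text{and either }N\ge S^{2+2\beta}\text{ or }n\ge S^2.$$

Take $s=S/\Lambda$. Here $\Lambda=C'\ell^2$ if $\beta\ne1$, $\Lambda=C'\ell^2e^{\sqrt\ell}$ if $\beta=1$, and $C'$ is a large constant. If $s<1$, the zero estimator satisfies the claim. Otherwise $n\ge S\ge C'$, so $n$ is large. Note that $B\ge N/(2\ell)$.

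Both $ns\ell$ and $k^2s$ are at most $CB/C'$. The same bound holds for $k^2\ell^2$: it is at most $k^2s$ if $s\ge\ell^2$, and otherwise it is polylogarithmic in $n$, hence at most $ns\ell$. Since $B\le n^2$, condition (4) follows.

If $N\ge S^{2+2\beta}$, then $ks\ell\le C\sqrt N\,\ell/\Lambda$. So (6) holds, and we take $T=0$.

Otherwise $n\ge S^2$, so $N\ge S^3$ and

$$N\ge S^{\max\{3,\,1+2\beta\}}=S^{2+\beta+|\beta-1|}.$$

If $\beta\ne1$, take the constant $T=\lceil1/|\beta-1|\rceil$. Then $Tks^{2+1/T}\ell^2\le CN\ell^2/\Lambda^2$.

If $\beta=1$, take $T=\lceil\sqrt\ell\rceil$. Since $s^{1/T}\le e^{\sqrt\ell}$, we get $Tks^{2+1/T}\ell^2\le CTe^{\sqrt\ell}N\ell^2/\Lambda^3$.

In both cases this is at most $B/C_*$. Also $Ts^2\ell\le Tn\ell/\Lambda^2\le n/C_*$, so (5) holds. Theorem 1 now bounds the expected MSE by $C^{T+1}\Lambda R(N)$, as claimed. ∎

## Appendix C. Proof of Theorem 2

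Fix a non-zero smooth function $\phi$, compactly supported in $(0,1)^d$, with $|\phi|\le1$ and odd about the center of the cube. For a partition into $k$ equal cubes, let $\phi_a$ be its rescaled copy on cube $a$. For any signs $\omega_{a,b}$, the function

$$f(u,v)=\rho\sum_{a,b}\omega_{a,b}\,\phi_a(u)\phi_b(v)\tag{10}$$

satisfies Assumption 1 whenever $\rho\le ck^{-\lambda/d}$.

Suppose, more generally, that $\Theta=\sum_{t=1}^H\omega_tM_t$. Here the random matrices $M_t$ have disjoint supports and entries bounded by $\rho$. The signs $\omega_t$ are uniform, independent, and independent of the $M_t$. Reveal the $M_t$ to the statistician.

Let $P_\omega$ be the law of the sequence of queries and answers, and let $N_t$ count the entries read in the support of $M_t$. Let $\omega^{(t)}$ be $\omega$ with sign $t$ flipped. The chain rule for relative entropy and Pinsker's inequality give

$$\mathrm{TV}(P_\omega,P_{\omega^{(t)}})^2\le\rho^2\,\mathbb E_\omega N_t/\sigma^2.$$

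Write $\zeta_t$ for the average of this total variation distance over $\omega$. Then $\sum_t\zeta_t^2\le\rho^2N/\sigma^2$.

For any matrix $Y$, we have $\|Y-M_t\|_F^2+\|Y+M_t\|_F^2\ge2\|M_t\|_F^2$. So the Bayes risk on the support of $M_t$ is at least $\|M_t\|_F^2(1-\zeta_t)$. Summing over $t$ and applying Cauchy–Schwarz gives

$$\mathbb E\|\widehat\Theta-\Theta\|_F^2\ge\mathbb E\sum_t\|M_t\|_F^2-\frac{\rho\sqrt N}\sigma\Big(\mathbb E\sum_t\|M_t\|_F^4\Big)^{1/2}.\tag{11}$$

We use two constructions.

* Take (10) with random signs and $k=\lfloor N^{1/(2\lambda+2d)}\rfloor^d\le m$. Here $H=k^2$. The binomial numbers of rows and columns in a cube have second moments at most $2(n/k)^2$ and $2(m/k)^2$.
* Take $f(u,v)=\rho\phi(u)$ and $\omega_i=\operatorname{sign}\phi(u_i)$, using a fair coin when $\phi(u_i)=0$. Here $H=n$, with one piece for each row.

In both constructions,

$$\mathbb E\sum_t\|M_t\|_F^2\ge c\rho^2nm,\qquad\mathbb E\sum_t\|M_t\|_F^4\le4\rho^4(nm)^2/H.$$

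For small $c'$, the choice $\rho^2=c'H/N$ is allowed by Assumption 1, and (11) gives $\mathbb E\,\mathrm{MSE}\ge cH/N$. The two values of $H$ give the two terms of the theorem. ∎

## Appendix D. Proof of Theorem 3

We use the following bound.

**Result 1 (Schramm and Wein, 2022, Theorem 2.2).** *Let $Y=M+Z$, where $M$ is a bounded random vector and $Z$ is standard Gaussian. Let $\vartheta$ be a bounded random variable, with $Z$ independent of $(M,\vartheta)$. Every polynomial $g$ of degree at most $D$ satisfies*

$$\mathbb E\big(g(Y)-\vartheta\big)^2\ge\mathbb E\vartheta^2-\sum_{|\alpha|\le D}\frac{\kappa_\alpha^2}{\alpha!},$$

*where $\kappa_\alpha$ is the joint cumulant of $\vartheta$ and $\alpha_e$ copies of each coordinate $M_e$.*

The original statement takes $\vartheta$ to be a function of $M$. The version above follows by applying it to $\mathbb E[\vartheta\mid M]$, which has the same cumulants $\kappa_\alpha$.

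**The hard function.** Put $\tau_0=\max\{\sqrt n,N^{\lambda/(2\lambda+d)}\}$ and $\tau=2^d\tau_0$. Let $k$ be the smallest of $1,2^d,2^{2d},\dots$ that is at least $\sqrt N/\tau_0$. Since $N\le n^2$,

$$n\le\tau^2,\qquad N\le\tau^2k^2,\qquad k\le\tau,\qquad k^{2\lambda/d}\le C\tau.\tag{12}$$

Label the $k$ cubes by the vectors of $\mathbb F_2^{\log_2k}$. In (10), take $\omega_{a,b}=(-1)^{a\cdot b}$ and $\rho^2=c'/(D^4\tau)$. By (12), Assumption 1 holds for small $c'$. The entries have the form

$$\theta_{i,j}=\rho\,a_ib_j(-1)^{z_i\cdot w_j}.$$

Here $z_i,w_j$ are uniform labels, $a_i,b_j$ are symmetric variables in $[-1,1]$, and all of them are independent. In particular, $\mathbb E\theta_{i,j}=0$ and $\mathbb E\theta_{i,j}^2=\rho^2\|\phi\|^4$.

Fix an entry, and apply Result 1 with $\vartheta$ equal to that entry and $M=(\theta_e/\sigma)_{e\in\Omega}$. The term $\alpha=0$ vanishes. Otherwise, view $\alpha$ as a bipartite multigraph with $t=|\alpha|\ge1$ edges in $\Omega$. Add the target entry as a root edge, and call the resulting multigraph $G$. Let $x$ be the number of its vertices other than the two ends of the root.

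By independence, $\kappa_\alpha=0$ unless $G$ is connected. Flipping one $a_i$ or $b_j$ shows that $\kappa_\alpha=0$ unless all degrees of $G$ are even. We assume both properties from now on. They imply $x\le t$.

**Size of a cumulant.** For a bipartite multigraph $H$, let $\mathrm{rk}(H)$ be the rank over $\mathbb F_2$ of its biadjacency matrix. Averaging over each bit of the labels gives

$$\mathbb E\prod_{(i,j)\in H}(-1)^{z_i\cdot w_j}=k^{-\mathrm{rk}(H)}.$$

The moment–cumulant formula is a sum over partitions of the $t+1$ edges of $G$. The absolute values of its coefficients sum to at most $(t+1)^{t+1}$. Since rank is subadditive,

$$\kappa_\alpha^2\le\rho^2\,(t+1)^{2(t+1)}\,(\rho^2/\sigma^2)^t\,k^{-2\,\mathrm{rk}(G)}.\tag{13}$$

**Two graph inequalities.** Let $\nu$ be the size of a maximum matching among the $x$ non-root vertices. We claim that

$$2(x-\nu)\le t,\qquad2\big(x-\mathrm{rk}(G)\big)\le t.\tag{14}$$

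By König's theorem, the non-root vertices contain an independent set of size $x-\nu$. Each vertex in it meets at least two non-root edges, and no edge is counted twice. This proves the first inequality.

For the second, consider the adjacency matrix of $G$ over $\mathbb F_2$. Its kernel has dimension $x+2-2\,\mathrm{rk}(G)$. Map a kernel vector $\chi$ to the set of edges whose endpoints have different values of $\chi$. At a vertex $i$, this edge set has degree

$$\deg(i)\chi_i+\sum_{j\sim i}\chi_j=0\pmod2,$$

where neighbors are counted with multiplicity. So the edge set lies in the cycle space of $G$, which has dimension $(t+1)-(x+2)+1=t-x$. The map is linear, and by connectedness it sends only constant vectors to zero. Hence $x+2-2\,\mathrm{rk}(G)\le t-x+1$, which proves (14).

**Summing over graphs.** A rooted shape is specified by $x\le t$, the sides of the non-root vertices, and the endpoints of the $t$ edges. There are at most $2^{t+1}(t+2)^{2t}\le(6t)^{2t}$ shapes.

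We count the placements of a shape in $\Omega$ using a maximum matching, as in Alon (1981). Each matching edge has at most $N$ images, and each remaining non-root vertex has at most $n$. So there are at most $N^\nu n^{x-2\nu}$ placements. By (12),

$$N^\nu n^{x-2\nu}k^{-2\,\mathrm{rk}(G)}\le\tau^{2(x-\nu)}k^{2(\nu-\mathrm{rk}(G))}\le\tau^t.$$

If $\nu\le\mathrm{rk}(G)$, the last step uses the first inequality in (14). Otherwise it uses $k\le\tau$ and the second inequality.

Combining this with (13) gives, for small $c'$,

$$\sum_{|\alpha|\le D}\frac{\kappa_\alpha^2}{\alpha!}\le\rho^2\sum_{t=1}^D\big(CD^4\tau\rho^2\big)^t\le\frac12\rho^2\|\phi\|^4.$$

Every entry therefore has expected squared error at least $c\rho^2$. This proves (a).

For (b), run the same argument with $(\Delta,\Delta^2)$ in place of $(n,N)$. Only the count of placements needs a new justification. Exploring $G$ outward from the root gives at most $\Delta$ choices for each non-root vertex. The count is thus at most $\Delta^x=(\Delta^2)^\nu\Delta^{x-2\nu}$, as required. ∎
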